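# Agnostic Hamiltonian Learning at the Heisenberg Limit via Variance Reduction and Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn the best sparse approximation of an arbitrary quantum Hamiltonian $H$ from its forward time evolution. Let $\sigma_k$ be the normalized Frobenius distance from $H$ to the nearest sum of $k$ Pauli operators. We give a polynomial time algorithm that returns $2k$ terms with squared error at most $(1+\gamma)\sigma_k^2+\varepsilon^2$, using total evolution time $\widetilde{\mathcal O}(k/(\gamma^{3/2}\varepsilon))$. This time does not depend on the number of qubits or on any norm of $H$, and we assume neither sparsity nor locality. The factor $k/\varepsilon$ is optimal, and a polynomial dependence on $1/\gamma$ is necessary, even with time reversal. As a consequence, we determine the optimal evolution time over every $\ell_p$ ball of coefficients with $0<p<2$, up to logarithmic factors.

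## 1 Introduction

Hamiltonian learning asks for the generator of a quantum system, given the ability to run its dynamics. A traceless Hamiltonian on $n$ qubits is a combination $H=\sum_P H_P P$ of $4^n-1$ Pauli operators, so an efficient learner must look for a short description. The main cost is the total time for which $e^{-iHt}$ is applied. The best possible dependence of this cost on the error $\varepsilon$ is $1/\varepsilon$, known as the Heisenberg limit.

A Hamiltonian may have a few large terms and a long tail of small ones. We therefore consider the *agnostic* problem, in which $H$ is arbitrary and the learner competes with the best $k$-term model:

$$\text{find a sparse }\widehat H\text{ with }\ \|\widehat H-H\|_2^2\le(1+\gamma)\,\sigma_k(H)^2+\varepsilon^2,\qquad \sigma_k(H)=\min_{|H'|_0\le k}\|H'-H\|_2. \tag{1.1}$$

Here $\|\cdot\|_2$ is the normalized Frobenius norm, which equals the Euclidean norm of the coefficients, and $|H'|_0$ counts nonzero terms.

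Existing Heisenberg limited algorithms rely on structure. Huang et al. (2023) and Bakshi et al. (2024) assume locality. For sparse Hamiltonians whose terms have constant weight, Ma et al. (2024) and Shin and Tong (2026) reach Frobenius error $\varepsilon$ in time $\widetilde{\mathcal O}(k/\varepsilon)$, and the former also study modeling errors in that setting. Zhao (2025) and Hu et al. (2025) remove locality. Sinha and Tong (2025) and Abbas et al. (2025) estimate each coefficient of an exactly $k$-sparse Hamiltonian to accuracy $\varepsilon$ in time $\widetilde{\mathcal O}(k/\varepsilon)$, which gives $\widetilde{\mathcal O}(k^{3/2}/\varepsilon)$ in Frobenius norm. For arbitrary $H$ with $\|H\|_{\rm op}\le\Lambda$, the entrywise estimator of Zhou and Gong (2026) solves (1.1) in time $\widetilde{\mathcal O}(k\Lambda/\varepsilon^2)$. To our knowledge, it has been open whether (1.1) can be solved at the Heisenberg limit.

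The obstacle is the operator norm. The usual method cancels a current estimate $\widetilde H$ and linearizes the evolution of the residual $R=H-\widetilde H$. This is accurate only for times below $1/\|R\|_{\rm op}$. When $H$ is sparse, $\|R\|_{\rm op}$ shrinks as the estimate improves. In (1.1) the tail is never canceled, and its operator norm can exceed its Frobenius norm by a factor exponential in $n$.

To overcome this, we adapt the scheme of Li, Arora, Liu, Haupt and Zhao (2016) for nonconvex sparse learning. They re-center a noisy estimator at a snapshot, so that its variance follows the current error. They then hard threshold at a relaxed sparsity level, where thresholding is nearly non-expansive. We extend their thresholding lemma to targets that are not sparse, which reduces (1.1) to estimating $R$ on small supports. We then use a long evolution as a control variate for a shorter one. The difference between two consecutive time scales has small nuclear norm, so it can be completed from a small sample of its Pauli coefficients. Only the Frobenius norm of $R$ enters the resulting cost.

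Several ingredients come from earlier work. Residual cancellation is used by Bakshi et al. (2024) and Hu et al. (2025), and Bell sampling of unitaries by Montanaro and Osborne (2010). Telescoping over scales is the principle of multilevel Monte Carlo (Giles, 2008). Nuclear norm recovery from Pauli coefficients goes back to Gross et al. (2010).

Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 compares them with earlier bounds. The main proofs are in Section 5, and the supporting lemmas are proved in the Appendix.

## 2 Algorithm

**Notation** Let $\mathcal P$ be the set of non-identity Pauli operators and $\tau=2^{-n}\mathrm{Tr}$. For Hermitian $A,B$, write $A_P=\tau(PA)$, $\langle A,B\rangle=\tau(AB)$ and $\|A\|_q=(\tau|A|^q)^{1/q}$. Thus $\|A\|_1$ is the normalized nuclear norm, and $|A_P|\le\|A\|_1\le\|A\|_2$. The $\ell_p$ norm of the coefficients is $|A|_p$. The restricted norm is

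$$\|A\|_{(s)}=\max_{V\subseteq\mathcal P,\ |V|\le s}\Big(\sum_{P\in V}A_P^2\Big)^{1/2}.$$

The operator $\mathcal H_K$ keeps the $K$ coefficients of largest magnitude. For a random matrix $Y$, let $[Y]_q=(\mathbb E\,\tau|Y|^q)^{1/q}$. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors.

**Access model** The learner may apply $e^{-iHt}$ for any $t\ge0$, interleaved with its own gates and ancillas. It has no inverse or controlled evolution. It knows a bound $\Lambda\ge\|H\|_{\rm op}$, which affects only the running time. For a known sparse $\widetilde H$, a product formula implements $U_t=e^{-itR}$, with $R=H-\widetilde H$, in evolution time $t$.

Write $U_t=u_I(t)I+\sum_{P\in\mathcal P}u_P(t)P$. Applying $U_t$ to half of a maximally entangled state gives $\sum_P u_P(t)|P\rangle$ in the Bell basis. We measure this state in two ways.

* A *Bell sample* returns $P$ with probability $|u_P(t)|^2$.
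* A *phase measurement* on $S\subseteq\mathcal P$ appends $|S|$ qubits and maps $|P\rangle|0\rangle\mapsto|I\rangle|e_P\rangle$ for $P\in S$, where $e_P$ is the indicator string of $P$. It then measures each new qubit in the $Y$ basis, obtaining $\omega\in\{\pm1\}^S$.

Lemma 5.1 shows that $-\omega_P/(2t)$ is an unbiased estimator of $(A_t)_P$, where

$$A_t=\frac1t\,\mathbb E_y\sin\big(t(R-yI)\big),\qquad y\text{ a uniformly random eigenvalue of }R. \tag{2.1}$$

Short times give small bias and large variance, and long times give the reverse. We use both through

$$A_{t_J}=A_{t_0}+\sum_{j=1}^J\big(A_{t_j}-A_{2t_j}\big),\qquad t_j=2^{-j}t_0. \tag{2.2}$$

**Algorithm** The outer loop is Algorithm 1. The learner does not know $\sigma_k(H)$, so it cannot tell when the assumed residual bound $\eta_r$ becomes false. The test in (S3) limits the damage after that point.

---

**Algorithm 1** Variance Reduced Hard Thresholding for Hamiltonians.

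**Input:** $k,\varepsilon,\gamma,\Lambda$ and a failure probability $\beta$.

Set $s=3k$, $\delta=\sqrt\gamma/32$, $\eta_r=2^{-r}\Lambda/\delta$ and $\Theta_0=0$. Let $\bar r$ be the least $r\ge0$ with $\eta_r\le\varepsilon/(8\delta)$.

**for** $r=1,\dots,\bar r$ **do**

* (S1) Take the snapshot $\widetilde H=\mathcal H_{2k}(\Theta_{r-1})$.
* (S2) Estimate $H-\widetilde H$ by $G$, using Proposition 3.4 with parameters $s,\delta,\eta_r$ and $\beta_r=\beta/(2(\bar r-r+1)^2)$.
* (S3) If $\|\widetilde H+G-\Theta_{r-1}\|_{(s)}\le3\delta\eta_r$, set $\Theta_r=\widetilde H+G$. Otherwise set $\Theta_r=\Theta_{r-1}$.

**Output:** $\widehat H=\mathcal H_{2k}(\Theta_{\bar r})$.

---

Step (S2) repeats Algorithm 2, which we state in time units such that $\eta_r=1$. Let $L$ be the least even integer with $2^L\ge8s(400L/\delta)^2$, and set

$$\zeta=\frac{\delta}{400L},\qquad b=\frac{\zeta}{\sqrt s},\qquad t_j=2^{-j}\zeta^2,\qquad J=\min\{j\ge0:t_j\le b\}.$$

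Then $L=\mathcal O(\log(2s/\delta))$ and $J\le L-1$.

The routine $\mathrm{Fit}(S,t,\alpha)$ makes $m=\lceil144L^2|S|/\alpha^2\rceil$ phase measurements on $S$ at each of the times $t$ and $2t$. The difference of the two averaged estimators gives $z_P$, an unbiased estimate of $(A_t-A_{2t})_P$. The routine returns

$$\operatorname*{argmin}_{Z\text{ Hermitian}}\ \frac12\sum_{P\in S}(Z_P-z_P)^2+\Omega(Z),\qquad \Omega(Z)=\alpha\Big(\frac{\|Z\|_1}{t}+\frac{\|Z\|_2^2}{2}\Big). \tag{2.3}$$

---

**Algorithm 2** One Trial of Residual Estimation.

(R0) Draw $N_0=\lceil L/(t_0b)^2\rceil$ Bell samples at time $t_0$. Make $N_0$ phase measurements at time $t_0$ on the set of non-identity outcomes. Let $\widehat X_0$ have the averaged estimates as coefficients on this set, and zero elsewhere.

**for** $j=1,\dots,J$, with $t=t_j$ and $N=400L^3s/(t\zeta^4)$, **do**

* (R1) At each of the times $t$ and $2t$, draw an independent $\mathrm{Poisson}(N)$ number of Bell samples. Let $S$ be the set of non-identity outcomes.
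* (R2) Compute $Z=\mathrm{Fit}(S,t,400L^2t)$ and $C=S\cup\{P\in\mathcal P:|Z_P|\ge b\}$.
* (R3) Compute $Z'=\mathrm{Fit}(C,t,\zeta^2)$ and $\widehat X_j=\sum_{P\in C}Z'_PP$.

**Output:** $\sum_{j=0}^J\widehat X_j$.

---

At short times, $S$ may contain only a small fraction of the important terms. Step (R2) infers the others by matrix completion, and (R3) estimates their values.

## 3 Theory

### 3.1 Computational Theory

The analysis rests on two lemmas. The first concerns thresholding against a target that need not be sparse.

**Lemma 3.1.** For traceless Hermitian $H,\Theta$ and integers $K>k$,

$$\|\mathcal H_K(\Theta)-H\|_2^2\le\sigma_k(H)^2+\frac{\|\Theta-H\|_{(K+k)}^2}{1-\sqrt{k/K}}.$$

In particular, $\|\mathcal H_{2k}(\Theta)-H\|_2^2\le\sigma_k(H)^2+4\|\Theta-H\|_{(3k)}^2$.

The proof is in Appendix 6.1.

**Remark 3.2.** For $\sigma_k(H)=0$, this is the near non-expansiveness of Li et al. (2016, Lemma 3.3); see also Shen and Li (2018) and Liu and Barber (2020). For general $H$, relaxing the sparsity leaves the constant $1$ in front of $\sigma_k^2$ and removes the cross term between $\sigma_k$ and the estimation error. Price and Woodruff (2011) found a related gap between sparse and non-sparse outputs in compressed sensing.

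The second lemma controls the bias of (2.1) without using the operator norm.

**Lemma 3.3.** Let $R$ be traceless with $\|R\|_2\le1$. For every $t>0$, $A_t$ is traceless and

$$t(A_t)_P=-\mathrm{Im}\big(\overline{u_I(t)}\,u_P(t)\big),\qquad\sum_{P\in\mathcal P}|u_P(t)|^2\le t^2,\qquad\|A_t\|_2\le1,\qquad\|R-A_t\|_1\le t.$$

The proof is in Appendix 6.2. The last bound gives $\|A_t-A_{2t}\|_1\le3t$. So the terms of (2.2) that are noisiest to measure also have the smallest nuclear norm. The next result balances these two effects.

**Proposition 3.4.** Given a known traceless $\widetilde H$ and parameters $s\ge1$, $\delta\in(0,1]$, $\eta>0$, $\beta\in(0,1)$, there is a polynomial time procedure that outputs an explicit Pauli sum $G$ and always uses evolution time

$$\mathcal O\Big(\frac{s}{\delta^4\eta}\log^{10}\frac{2s}{\delta}\,\log\frac2\beta\Big).$$

If $R=H-\widetilde H$ satisfies $\|R\|_2\le\eta$, then $\|G-R\|_{(s)}\le\delta\eta$ with probability at least $1-\beta$.

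The proof is in Section 5.2. Our main result follows.

**Theorem 3.5.** Let $H$ be any traceless $n$-qubit Hamiltonian with $\|H\|_{\rm op}\le\Lambda$. Let $k\ge1$, $\varepsilon>0$, $\gamma\in(0,1]$ and $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 1 returns $\widehat H$ with at most $2k$ terms and

$$\|\widehat H-H\|_2^2\le(1+\gamma)\sigma_k(H)^2+\varepsilon^2.$$

Its total evolution time is

$$\mathcal O\Big(\frac{k}{\gamma^{3/2}\varepsilon}\log^{10}\frac{2k}{\gamma}\,\log\frac2\beta\Big).$$

Its number of queries, quantum gates and classical operations is $\mathrm{poly}(n,k,1/\gamma,\Lambda/\varepsilon,\log(2/\beta))$.

The proof is in Section 5.1.

### 3.2 Statistical Theory

We next give lower bounds and two applications. The lower bounds allow adaptivity, unlimited quantum memory, controlled evolution and time reversal.

**Theorem 3.6.** There are universal constants $c,k_0,\gamma_0>0$ with the following property. Suppose that a learner achieves (1.1) with probability at least $2/3$, for every $n$, using evolution time at most $T$.

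1. If $k\ge k_0$, then $T\ge ck/\varepsilon$. This holds even if $H$ is promised to have $k$ terms, each of magnitude $3\varepsilon/\sqrt k$, and operator norm $3\varepsilon$.
2. If $\gamma\le\gamma_0$ and the number of output terms is bounded independently of $n$, then $T\ge c\gamma^{-1/6}/\varepsilon$. This holds even if $\|H\|_{\rm op}\le\varepsilon(2+\gamma^{-1/2})$.

The proof is in Section 5.3. Bounds of the first kind are known in related settings (Shin and Tong, 2026; He et al., 2026), and we include a short argument.

**Remark 3.7.** For fixed $\gamma$, Theorems 3.5 and 3.6 show that the agnostic problem has complexity $\widetilde\Theta(k/\varepsilon)$. The second lower bound shows that the factor $1+\gamma$ cannot be dropped. Taking $\gamma=(2\varepsilon/\Lambda)^2$, a sparse learner with the purely additive guarantee $\sigma_k^2+\varepsilon^2$ needs time $\Omega(\Lambda^{1/3}/\varepsilon^{4/3})$ when $\Lambda/\varepsilon$ is large. Such a guarantee is therefore impossible at the Heisenberg limit, already for $k=1$.

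**Corollary 3.8** (Compressible Hamiltonians). Fix $p\in(0,2)$, and let $B/\varepsilon$ be sufficiently large. In the worst case over $n$, the optimal evolution time for learning every $H$ with $|H|_p\le B$ to Frobenius error $\varepsilon$ is

$$\widetilde\Theta\Big(\frac1\varepsilon\Big(\frac B\varepsilon\Big)^{2p/(2-p)}\Big).$$

For $p=1$, the rate is $\widetilde\Theta(B^2/\varepsilon^3)$. Thresholding the entrywise estimates of Zhou and Gong (2026) gives $\widetilde{\mathcal O}(B^3/\varepsilon^4)$.

**Corollary 3.9** (Tolerant sparsity testing). Let $\varepsilon\le\Lambda$. One can distinguish $\sigma_k(H)\le\varepsilon/10$ from $\sigma_k(H)\ge\varepsilon$, with probability $2/3$, in evolution time $\widetilde{\mathcal O}(k/\varepsilon+\sqrt k\,\Lambda/\varepsilon^2)$.

For $\Lambda=1$, Sinha and Tong (2025) solve the intolerant problem in time $\widetilde{\mathcal O}(k^{3/2}/\varepsilon+k/\varepsilon^2)$. Both corollaries are proved in Section 5.4.

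## 4 Discussion

Table 1 compares the evolution times needed for (1.1) with fixed $\gamma$.

**Table 1.** Total evolution time, up to logarithmic factors.

| Method | Assumption on $H$ | Time |
|---|---|---|
| Ma et al. (2024); Shin and Tong (2026) | sparse, constant weight terms | $k/\varepsilon$ |
| Sinha and Tong (2025); Abbas et al. (2025) | exactly $k$-sparse | $k^{3/2}/\varepsilon$ |
| Zhou and Gong (2026) | operator norm at most $\Lambda$ | $k\Lambda/\varepsilon^2$ |
| Theorem 3.5 | none | $k/\varepsilon$ |

The methods also differ in the control they require. We use ancillas, short evolution steps and a quantum computer for (2.3). The method of Zhou and Gong needs no control during the evolution, and it is faster when $\gamma$ is very small.

We have not determined the optimal exponent of $1/\gamma$, which lies between $1/6$ and $3/2$, and we have not optimized the logarithms. Our results concern Frobenius error. They do not settle the operator norm question of Abbas et al. (2025).

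## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.5

Write $\sigma=\sigma_k(H)$. Let $r^*$ be the largest $r\le\bar r$ with $\eta_r\ge2\sigma$. It exists because $\eta_0\ge32\Lambda\ge32\sigma$.

**Part 1.** We show that, with probability at least $1-\beta$,

$$\|\Theta_r-H\|_{(s)}\le\delta\eta_r\quad\text{for all }r\le r^*. \tag{5.1}$$

For $r=0$ this follows from $\|H\|_2\le\Lambda$. Suppose it holds for $r-1$, where $r\le r^*$. By Lemma 3.1, the snapshot satisfies

$$\|\widetilde H-H\|_2^2\le\sigma^2+16\delta^2\eta_r^2\le\eta_r^2.$$

Proposition 3.4 then gives $\|\widetilde H+G-H\|_{(s)}\le\delta\eta_r$, except with probability $\beta_r$. By the triangle inequality the test in (S3) passes, so (5.1) holds for $r$. Finally, $\sum_r\beta_r\le\beta$.

**Part 2.** Each later round moves the estimate by at most $3\delta\eta_r$, whatever $G$ is. Hence

$$\|\Theta_{\bar r}-H\|_{(s)}\le\delta\eta_{r^*}+\sum_{r>r^*}3\delta\eta_r\le4\delta\eta_{r^*}.$$

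Either $r^*=\bar r$ or $\eta_{r^*}<4\sigma$. Lemma 3.1 therefore gives

$$\|\widehat H-H\|_2^2\le\sigma^2+64\delta^2\eta_{r^*}^2\le\sigma^2+\max\{\gamma\sigma^2,\varepsilon^2\}.$$

If $\bar r=0$, no evolution is used. Otherwise $\eta_{\bar r}>\varepsilon/(16\delta)$, so

$$\sum_r\eta_r^{-1}\log(2/\beta_r)=\mathcal O\big(\delta\varepsilon^{-1}\log(2/\beta)\big).$$

Summing the costs in Proposition 3.4 gives the stated evolution time. Step (S3) keeps all coefficients below $3\Lambda$ in magnitude, so the running time follows from Appendix 6.5. ∎

### 5.2 Proof of Proposition 3.4

Rescale so that $\eta=1$, and assume $\|R\|_2\le1$. We use two further lemmas, proved in Appendices 6.3 and 6.4.

**Lemma 5.1.** In a phase measurement on $S$ at time $t$, $\mathbb E\omega_P=-2t(A_t)_P$. Let $\Xi=\sum_{P\in S}\Xi_PP$ collect the errors of the averages of $-\omega_P/(2t)$ over $m$ independent measurements. For every even $q\ge2$,

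$$[\Xi]_q\le\frac{2q}{t}\sqrt{|S|/m}.$$

**Lemma 5.2.** Let $X=A_t-A_{2t}$, where $2^L\ge t^{-2}$, and let $Z=\mathrm{Fit}(S,t,\alpha)$.

1. For every fixed $S$,
$$\mathbb E\Big[\sum_{P\in S}(Z_P-X_P)^2+\Omega(Z)\Big]\le16\alpha.$$
In particular, $\mathbb E\|Z\|_2^2\le32$.
2. Suppose that $S$ contains each $P$ independently with probability $\pi_P$, and that $8bt\sqrt{L(\sum_P\pi_P+L/2)}\le\alpha$. With $\phi(x)=\min\{x^2,b^2\}$,
$$\mathbb E\sum_P\pi_P\,\phi(Z_P-X_P)\le17\alpha.$$

**Part 1: the longest time.** Let $X_0=A_{t_0}$. By Lemma 3.3, a term with $|(X_0)_P|\ge b$ is missed in (R0) with probability at most $(1-t_0^2b^2)^{N_0}\le e^{-L}\le\zeta^2$. Since $\|X_0\|_2\le1$, the missed terms of this size have expected Euclidean norm at most $\zeta$. The missed terms below $b$ have restricted norm at most $b\sqrt s=\zeta$.

Each estimated coefficient has a sub-Gaussian error with variance proxy $1/(4t_0^2N_0)\le b^2/(4L)$. There are at most $N_0$ of them, and $2N_0\le2^{4L}$. Their expected maximum magnitude is thus at most $2b$. Altogether,

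$$\mathbb E\|\widehat X_0-X_0\|_{(s)}\le4\zeta,$$

at evolution time $\mathcal O(Ls/\zeta^4)$.

**Part 2: finding the support of a correction.** Fix $j\ge1$, and put $t=t_j$ and $X=A_t-A_{2t}$. Then $b/2<t\le\zeta^2$, so $2^L\ge t^{-2}$.

By Poisson sampling, the events $\{P\in S\}$ are independent, with

$$\pi_P=1-\exp\big(-N|u_P(t)|^2-N|u_P(2t)|^2\big).$$

Lemma 3.3 implies

$$\sum_P\pi_P\le5Nt^2,\qquad\pi_P\ge1-e^{-\nu_P},\quad\text{where }\nu_P=Nt^2X_P^2/2.$$

The parameter in (R2) is $\alpha=400L^2t=Nt^2b^2\zeta^2/L$. Since $Nt^2\ge L$, the hypothesis of Lemma 5.2(2) follows from $8bt^2\sqrt{6LN}\le\alpha$. This is equivalent to $N\ge384L^3s/\zeta^6$, which holds because $t\le\zeta^2$.

Let $M=\{P\notin C:|X_P|\ge2b\}$. We split $M$ in two.

* A term with $\nu_P>L-1$ lies outside $S$ with probability at most $e^{-(L-1)}$. Since $\|X\|_2\le2$, such terms contribute at most $4e^{-(L-1)}\le\zeta^2$ to $\mathbb E\sum_{P\in M}X_P^2$.
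* A term with $\nu_P\le L-1$ has $\pi_P\ge\nu_P/(1+\nu_P)\ge\nu_P/L$. If it lies in $M$, then $|Z_P|<b$, so $\phi(Z_P-X_P)=b^2$. Hence
$$X_P^2\le\frac{2L}{Nt^2b^2}\,\pi_P\,\phi(Z_P-X_P)=\frac{2\zeta^2}{\alpha}\,\pi_P\,\phi(Z_P-X_P).$$

By Lemma 5.2(2), we conclude that

$$\mathbb E\sum_{P\in M}X_P^2\le35\zeta^2. \tag{5.2}$$

This argument still holds if (R2) also admits some terms with $|Z_P|\ge b/2$. In either case,

$$\mathbb E|C|\le5Nt^2+128/b^2=\mathcal O(L^3s/\zeta^2). \tag{5.3}$$

**Part 3: estimating the correction.** Conditionally on $C$, Lemma 5.2(1) with parameter $\zeta^2$ bounds the expected Euclidean error on $C$ by $4\zeta$. Outside $C\cup M$, the restricted norm of $X$ is at most $2\zeta$. By (5.2), $M$ contributes at most $6\zeta$ in expectation. Allowing a numerical error $b$ in each coefficient adds $\zeta$. Therefore

$$\mathbb E\|\widehat X_j-X\|_{(s)}\le13\zeta.$$

The expected evolution times of the three steps are as follows.

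* (R1) uses $3Nt=\mathcal O(L^3s/\zeta^4)$.
* (R2) uses $\mathcal O(t+tL^2Nt^2/\alpha^2)=\mathcal O(Ls/\zeta^4)$.
* (R3) uses $\mathcal O(t+tL^2\,\mathbb E|C|/\zeta^4)=\mathcal O(L^5s/\zeta^4)$, by (5.3) and $t\le\zeta^2$.

**Part 4: combining the scales.** By Lemma 3.3, $\|R-A_{t_J}\|_{(s)}\le\sqrt s\,t_J\le\zeta$. By (2.2), one trial has expected restricted error at most

$$(5+13J)\zeta\le13L\zeta\le\delta/30.$$

Its expected evolution time is at most $T_1=\mathcal O(L^{10}s/\delta^4)$.

We abandon a trial, returning zero, if it would exceed time $20T_1$. This bounds the cost even when the assumption on $R$ is false. Appendix 6.5 makes the probability of implementation errors at most $1/20$. By Markov's inequality, a trial has error at most $\delta/3$ with probability at least $4/5$.

Run $\mathcal O(\log(2/\beta))$ independent trials. Return an output that lies within restricted distance $2\delta/3$ of more than half of the outputs, or zero if none does. With probability at least $1-\beta$, more than half of the trials have error at most $\delta/3$. In that case such an output exists, and every such output has error at most $\delta$. ∎

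### 5.3 Proof of Theorem 3.6

We combine dimension counting for low degree amplitudes (Farhi et al., 1999) with a hybrid argument (Bennett et al., 1997).

Defer all measurements and cut the evolutions into steps of a common length $\Delta$. Up to an arbitrarily small error, the learner then measures a state

$$\psi(H)=V_m\,e^{-i\Delta H\otimes Q}\,V_{m-1}\cdots V_1\,e^{-i\Delta H\otimes Q}\,V_0|0\rangle,\qquad m\Delta\le T.$$

The $V_j$ are fixed unitaries. The Hermitian control $Q$ has norm at most one and may have negative eigenvalues. We may take $\Delta$ as small as we wish.

On $D$ qubits, choose pairwise anticommuting Paulis $P_1,\dots,P_D$. For $x\in\{\pm1\}^D$, let $H_x=aD^{-1/2}\sum_ix_iP_i$, so that $\|H_x\|_{\rm op}=a$.

The function $z\mapsto\psi(zH_x)$ is entire, with norm at most $e^{|z|aT}$. Its $d$-th Taylor coefficient is a polynomial of degree at most $d$ in $x$. Cauchy's estimate on $|z|=2$ bounds this coefficient by $e^{2aT}2^{-d}$. Hence, for every $d\ge0$,

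$$\psi(H_x)\text{ is uniformly within }e^{2aT}2^{-d}\text{ of a polynomial in }x\text{ of degree at most }d. \tag{5.4}$$

**Part 1.** Take $D=k$, $a=3\varepsilon$ and $d=\lceil3aT\rceil+4$. By (5.4), all the states $\psi(H_x)$ lie within $1/16$ of one subspace $W$ of dimension at most $\sum_{i\le d}\binom ki$.

By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ strings at pairwise Hamming distance at least $k/4$. Their Hamiltonians are $3\varepsilon$ apart, so the learner yields a measurement $\{M_x\}$ that identifies $x$ with probability at least $2/3$. With $\Pi$ the projector onto $W$,

$$\|M_x^{1/2}\Pi\psi(H_x)\|\ge\sqrt{2/3}-1/16>3/4.$$

Thus $\mathrm{Tr}(M_x\Pi)\ge9/16$. Summing over $x$ gives $\dim W\ge\frac9{16}e^{k/8}$. For large $k$ this forces $d=\Omega(k)$, and so $T=\Omega(k/\varepsilon)$.

**Part 2.** Take $a=\varepsilon/\sqrt\gamma$ and $v=2\varepsilon$. Let $H=H_x+vP_i$, with $x$ and $i$ uniform, and let $D\to\infty$.

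Here $\sigma_k(H)\le a$, so (1.1) requires squared error at most $a^2+2\varepsilon^2$. An output with a bounded number of terms that omits $P_i$ has squared error at least $a^2+4\varepsilon^2-o(1)$. The learner must therefore include $P_i$ with probability at least $2/3$. On input $H_x$, it does so with probability $o(1)$. Consequently,

$$\mathbb E\|\psi(H_x+vP_i)-\psi(H_x)\|\ge2/3-o(1). \tag{5.5}$$

Let $\psi_j$ be the state after $j$ steps on input $H_x$, and let $\chi_j$ be its derivative in the direction $P_i$. The bound (5.4) applies to $\psi_j$. So its Fourier weight on $\{\pm1\}^D$ above degree $d$ is at most $\min\{1,e^{4aT}4^{-d}\}$. Summing over $d\ge0$ bounds its total influence:

$$\sum_i\mathbb E_x\|\partial_i\psi_j\|^2\le3aT+3,\qquad\partial_i\psi_j=\tfrac12\big(\psi_j|_{x_i=1}-\psi_j|_{x_i=-1}\big).$$

Second derivatives of the state in the direction $P_i$ have norm at most $T^2$. With $w=a/\sqrt D$, this gives $\|\partial_i\psi_j-w\chi_j\|\le2w^2T^2$. Hence

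$$\mathbb E_{x,i}\|\chi_j\|\le\frac{\sqrt{3aT+3}}{a}+o(1). \tag{5.6}$$

Let $\psi'_j$ be the state on input $H_x+vP_i$, and put $e_j=\psi_j'-\psi_j-v\chi_j$. Let $U$ and $U'$ be the two evolution steps, and let $\dot U$ be the derivative of $U$ in the direction $P_i$. Then

$$e_{j+1}=V_{j+1}\big[U'e_j+(U'-U-v\dot U)\psi_j+v(U'-U)\chi_j\big].$$

Therefore $\|e_{j+1}\|\le\|e_j\|+v^2\Delta^2/2+v^2\Delta\|\chi_j\|$. Sum over $j$, apply (5.5) and (5.6), and let $\Delta\to0$ and $D\to\infty$. We obtain

$$\frac23\le\frac va(1+vT)\sqrt{3aT+3}\le4\sqrt3\,\gamma^{1/4}(1+\varepsilon T)^{3/2}.$$

For small $\gamma$, this implies $T=\Omega(\gamma^{-1/6}/\varepsilon)$. ∎

### 5.4 Proofs of Corollaries 3.8 and 3.9

If $|H|_p\le B$, Stechkin's inequality gives $\sigma_k(H)\le Bk^{1/2-1/p}$. Theorem 3.5 with $k=\lceil(2B/\varepsilon)^{2p/(2-p)}\rceil$, $\gamma=1$ and accuracy $\varepsilon/2$ proves the upper bound in Corollary 3.8. For $k=\lfloor(B/(3\varepsilon))^{2p/(2-p)}\rfloor$, the instances of Theorem 3.6(1) satisfy $|H|_p\le B$. This proves the lower bound.

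For Corollary 3.9, run Algorithm 1 with $\gamma=1$ and accuracy $\varepsilon/10$, and put $H'=\mathcal H_k(\widehat H)$. If $\sigma_k(H)\le\varepsilon/10$ and the run succeeds, then

$$\|H'-H\|_2\le2\|\widehat H-H\|_2+\sigma_k(H)<\varepsilon/2.$$

If $\sigma_k(H)\ge\varepsilon$, then always $\|H'-H\|_2\ge\varepsilon$.

Reject if $\|H'\|_2>2\Lambda$. Otherwise $\|H-H'\|_{\rm op}\le3\sqrt k\Lambda$. Sinha and Tong (2025, Theorem 3) distinguish Frobenius norm at most $\varepsilon/2$ from at least $\varepsilon$, with any fixed confidence, in time $\mathcal O(\Lambda'/\varepsilon^2)$ when the operator norm is at most $\Lambda'$. Apply their test to $H-H'$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 3.1

We work with coefficient vectors and Euclidean norms. If $K\ge|\mathcal P|$, the claim is immediate. Otherwise, let $U$ index the $K$ largest entries of $\Theta$, and $V$ the $k$ largest entries of $H$. Put

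$$E=\Theta-H,\quad\rho=\sqrt{k/K},\quad x=\|H_{U\setminus V}\|,\quad e_1=\|E_{U\setminus V}\|,\quad e_2=\|E_{V\setminus U}\|.$$

We have $|V\setminus U|\le\rho^2|U\setminus V|$, so $\|\Theta_{V\setminus U}\|\le\rho\|\Theta_{U\setminus V}\|$. It follows that $\|H_{V\setminus U}\|\le\rho x+\rho e_1+e_2$. Now

$$\|\mathcal H_K(\Theta)-H\|_2^2-\sigma_k(H)^2=\|E_{U\cap V}\|^2+e_1^2+\|H_{V\setminus U}\|^2-x^2.$$

For all real $x,y$, we have $(\rho x+y)^2-x^2\le y^2/(1-\rho^2)$. The right side is therefore at most

$$\|E_{U\cap V}\|^2+\frac{e_1^2+2\rho e_1e_2+e_2^2}{1-\rho^2}\le\frac{\|E_{U\cup V}\|^2}{1-\rho}.\qquad∎$$

### 6.2 Proof of Lemma 3.3

Let $x,y$ be independent uniformly random eigenvalues of $R$. Then $\mathbb Ey=0$ and $\mathbb E(x-y)^2\le2$.

Since $\overline{u_I}\,U_t=\mathbb E_ye^{-it(R-yI)}$, taking imaginary parts of Pauli coefficients gives the first identity. For $P=I$, it gives $\tau(A_t)=0$. Next,

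$$\sum_{P\in\mathcal P}|u_P|^2=1-|u_I|^2=\mathbb E\big[1-\cos t(x-y)\big]\le t^2.$$

Together with $t|(A_t)_P|\le|u_P|$, this yields $\|A_t\|_2\le1$. Finally, $R=\mathbb E_y(R-yI)$ and $|v-\sin v|\le v^2/2$, so

$$\|R-A_t\|_1\le\frac t2\,\mathbb E(x-y)^2\le t.\qquad∎$$

### 6.3 Proof of Lemma 5.1

For independent uniform signs $\xi_P$ and even $q$,

$$\mathbb E\,\tau\Big(\sum_{P\in S}\xi_PP\Big)^q\le\mathbb E\Big(\sum_{P\in S}\xi_P\Big)^q\le(q|S|)^{q/2}. \tag{6.1}$$

Indeed, only words in which every index occurs an even number of times survive the expectation. Each such word has normalized trace at most one in magnitude.

With respect to the uniform measure, the outcome $\omega$ has density

$$f(\omega)=\Big|u_I-i\sum_{P\in S}\omega_Pu_P\Big|^2+\sum_{P\in\mathcal P\setminus S}|u_P|^2.$$

The coefficient of $\omega_P$ in $f$ is $2\,\mathrm{Im}(\overline{u_I}u_P)$, which gives the mean.

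The fourth moment bound $\mathbb E|\sum_i\xi_ia_i|^4\le3(\sum_i|a_i|^2)^2$ shows that $f$ has $L_2$ norm at most $\sqrt3$. Let $Y=\sum_{P\in S}\omega_PP$. The Cauchy–Schwarz inequality and (6.1) with exponent $2q$ give

$$\mathbb E\,\tau Y^q\le\sqrt3\,(2q|S|)^{q/2}.$$

Thus $[Y]_q\le2\sqrt{q|S|}$ and $[Y-\mathbb EY]_q\le4\sqrt{q|S|}$.

We now use the martingale convexity inequality of Ricard and Xu (2016). For independent centered random matrices and $q\ge2$, it gives

$$\Big[\sum_iY_i\Big]_q^2\le(q-1)\sum_i[Y_i]_q^2.$$

Apply this to $m$ copies of $Y-\mathbb EY$ and divide by $2tm$. ∎

### 6.4 Proof of Lemma 5.2

By Lemma 3.3, $\|X\|_1\le3t$ and $\|X\|_2\le2$, so $\Omega(X)\le5\alpha$. The convex conjugate of $\Omega$ is

$$\Omega^*(Y)=\frac1{2\alpha}\,\tau\big(|Y|-\alpha/t\big)_+^2\le\frac{\alpha}{2t^2}\,\tau|tY/\alpha|^L.$$

Since $2^L\ge t^{-2}$,

$$[Y]_L\le\frac{\alpha}{2t}\quad\Longrightarrow\quad\mathbb E\,\Omega^*(Y)\le\frac\alpha2. \tag{6.2}$$

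**Part 1.** Let $\Xi=\sum_{P\in S}(z_P-X_P)P$. Lemma 5.1 at times $t$ and $2t$ gives

$$[\Xi]_L\le\frac{3L}{t}\sqrt{|S|/m}\le\frac{\alpha}{4t}.$$

Comparing the objective (2.3) at $Z$ and at $X$,

$$\frac12\sum_{P\in S}(Z_P-X_P)^2+\Omega(Z)\le\langle\Xi,Z-X\rangle+\Omega(X).$$

The Fenchel–Young inequality gives $\langle\Xi,Z-X\rangle\le\Omega^*(2\Xi)+\Omega(Z)/2+\Omega(X)/2$. Hence

$$\sum_{P\in S}(Z_P-X_P)^2+\Omega(Z)\le2\Omega^*(2\Xi)+15\alpha.$$

Taking expectations and using (6.2) proves the first claim.

**Part 2.** Define

$$\Gamma=\sup_W\Big\{\sum_P(\pi_P-\mathbf 1_{P\in S})\,\phi(W_P-X_P)-\Omega(W)\Big\},$$

where $W$ ranges over Hermitian matrices. Since $\phi(x)\le x^2$, Part 1 reduces the claim to $\mathbb E\Gamma\le\alpha$.

Replace $\pi_P$ by the indicator of an independent copy of $S$, and insert independent signs $\xi_P$. Splitting $\Omega$ equally between the two copies gives

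$$\mathbb E\Gamma\le\mathbb E\sup_W\Big\{2\sum_{P\in S}\xi_P\,\phi(W_P-X_P)-\Omega(W)\Big\}.$$

We apply the contraction principle in its form with an offset (Meir and Zhang, 2003). It states that, for $\ell$-Lipschitz functions $g_i$, real functions $w_i$ and any function $c$,

$$\mathbb E\sup_W\Big\{\sum_i\xi_i\,g_i(w_i(W))+c(W)\Big\}\le\mathbb E\sup_W\Big\{\ell\sum_i\xi_i\,w_i(W)+c(W)\Big\}.$$

Since $\phi$ is $2b$-Lipschitz, we get $\mathbb E\Gamma\le\mathbb E\,\Omega^*(Y)$ with $Y=4b\sum_{P\in S}\xi_PP$.

A sum of independent Bernoulli variables with mean $\nu$ has $r$-th moment at most $(\nu+r)^r$. Combining this with (6.1),

$$[Y]_L\le4b\sqrt{L\Big(\sum_P\pi_P+L/2\Big)}\le\frac{\alpha}{2t}.$$

Now (6.2) completes the proof. ∎

### 6.5 Polynomial Time Implementation

**Residual evolution.** Alternate $e^{-iHt/M}$ with the known Pauli rotations for $-\widetilde H$, over $M$ steps. This uses evolution time exactly $t$ and has error $\mathcal O(t^2(\Lambda+|\widetilde H|_1)^2/M)$. The time cap bounds the number of experiments in a trial by a polynomial. A polynomial $M$ therefore makes the total variation error of the trial at most $1/40$.

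**Solving (2.3).** Let $\mathcal S$ soft threshold eigenvalues at $\alpha/t$, so that $\nabla\Omega^*=\mathcal S/\alpha$. For $y\in\mathbb R^S$, write $Y(y)=\sum_{P\in S}y_PP$. The optimality condition for (2.3) gives $Z=\mathcal S(Y(y))/\alpha$, where $y$ minimizes

$$F(y)=\tfrac12|y|_2^2-\sum_{P\in S}y_Pz_P+\Omega^*(Y(y)).$$

This function is $1$-strongly convex and $(1+1/\alpha)$-smooth. Gradient descent with step $\alpha/(1+\alpha)$ contracts by the factor $1/(1+\alpha)$. Gradient errors of norm at most $\xi$ add at most $\xi$ to the final error. It therefore suffices to compute the Pauli coefficients of $\mathcal S(Y)$ to inverse polynomial accuracy, for a known $Y$ of polynomial size.

The spectrum of $Y$ lies in $[-B,B]$ with $B=|y|_1$. On this interval, soft thresholding extends to a $1$-Lipschitz function of period $4B$. By Jackson's theorem, it is within $\xi$ of a trigonometric polynomial of degree $\mathcal O(B/\xi)$ with coefficients of size $\mathcal O(B)$.

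Each unitary $e^{i\theta Y}$ in this polynomial can be simulated, with a control, without access to $H$. Bell sampling finds all its coefficients above an inverse polynomial threshold, and Hadamard tests estimate them. We thus obtain an explicit list that approximates every coefficient of $Z$ within $b/4$. Repetition makes the total failure probability in a trial at most $1/40$.

In (R2), we threshold this list at $3b/4$. This includes every term with $|Z_P|\ge b$ and only terms with $|Z_P|\ge b/2$, as allowed in Section 5.2. ∎
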